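# Minimal Data Rates of Uncertain Linear Control Systems: Undecidable Thresholds and a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the minimal data rate for set invariance can be computed. The plant is linear, known and fully actuated, the channel is noiseless, and all data are rational. The disturbance ranges over a full-dimensional polytope in the interior of the constraint polytope. We show that it is undecidable whether the invariance feedback entropy is at most one bit per time step, although the entropy can be approximated to any accuracy. For channels with a fixed alphabet and a plant that starts at rest, even approximation fails, and we determine the exact limit. The minimal number of bits per step can be computed up to a factor of two plus one bit. No algorithm achieves a smaller factor, whatever additive error is allowed. The negative results hold in a fixed, large dimension, for nilpotent system matrices and with both polytopes being cubes. We also obtain a plant that can be controlled with one bit at every step, but by no computable controller at that rate.

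## 1. Introduction

A sensor observes a plant and reports to a controller over a digital channel. The controller has to keep the state in a prescribed set $Q$, whatever the disturbance does. We are interested in the number of bits per time step that this task requires.

If the state of a linear plant merely has to stay bounded, the answer is given by the unstable eigenvalues [1, 2, 3]. Invariance of a prescribed set under deterministic dynamics is described by the entropies of [4, 5]. For disturbed systems, Tomar, Rungger and Zamani [6] introduced the invariance feedback entropy $h_{\rm inv}(Q)$ and proved that it equals the minimal average data rate. For linear systems they derived a lower bound from the Brunn–Minkowski inequality. They matched it within one bit for a class of scalar plants and left more general constructions open. Later work gave numerical upper bounds [7] and formulas for special partitions and finite sets [8]. Converse bounds and coding schemes are also known for quadratic and $H_\infty$ costs [9, 10].

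In this paper we show that no effective criterion can close the gap in general. After fixing notation in Section 2, we describe the class of systems in Section 3. In Section 4 we define the rates and prove two positive results for this class (Theorem 1). The entropy can be approximated to any accuracy. The minimal fixed rate $R_{\rm fix}$ of a plant started at rest can be computed up to a factor of two plus one bit. Section 5 provides the tools for the main results, which show that neither statement can be essentially improved. Both concern the systems

$$\xi(t+1)\in A\xi(t)+\nu(t)+[-\tfrac12,\tfrac12]^n,\qquad Q=[-1,1]^n,$$

with a rational nilpotent matrix $A$.

- In Section 6 we prove that, for some fixed $n<2\cdot10^5$, it is undecidable whether $h_{\rm inv}(Q)\le1$ (Theorem 2). For one such matrix, one bit at every step suffices, but not for any computable controller (Corollary 1).
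- In Section 7 we prove that no algorithm determines $R_{\rm fix}$ up to a factor $2-\varepsilon$ and an additive constant $C$ (Theorem 3). Here $n$ depends only on $\varepsilon$ and $C$.

The dimensions are large and the matrices are finely tuned. We make no claim about small dimensions or generic matrices.

In the closest earlier results, the difficulty comes from the channel or from switching. Boche, Böck and Deppe [11] study stabilization over noisy channels with computable real parameters, where the obstruction lies in the zero-error capacity. Berger and Jungers [12] express the data rate for observing a switched linear system through a joint spectral radius, whose threshold problem is undecidable [13]. Our plants have no switching, saturation or parameter uncertainty, and our channel makes no errors. The computation is carried out by the way the coder cuts the disturbance set.

Several ideas are borrowed. We use the theorems of Hooper [14] and Jeandel [15] on immortal Turing machines. Stacks are encoded by affine maps as in [16], and immortality was applied to control problems in [17]. The view of zero-error coding as a colouring of confusable pairs goes back to Witsenhausen [18]. Section 7 uses the long code of [19].

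## 2. Notation

We write $[a;b]=[a,b]\cap\mathbb Z$ and $[a;b)=[a,b)\cap\mathbb Z$. The cardinality of a set $S$ is $\#S$, the sum of the absolute values of the entries of $a$ is $\|a\|_1$, and logarithms have base two. A set of finite objects is in $\Pi_1$ if its complement is recursively enumerable. It is $\Pi_1$-hard if the non-halting problem reduces to it, and $\Pi_1$-complete if both hold.

## 3. Motivation

We consider the difference inclusion

$$\xi(t+1)\in A\xi(t)+\nu(t)+W,\qquad \xi(t),\nu(t)\in\mathbb R^n,\tag{1}$$

together with a constraint set $Q$. We call $(A,W,Q)$ a *polytopic system* if $A$ is rational and $W,Q$ are rational convex polytopes with $\operatorname{int}W\ne\varnothing$ and $W\subseteq\operatorname{int}Q$. It is a *cube system* if $Q=[-1,1]^n$ and $W=\frac12Q$. With exact state information, the input $\nu=-A\xi$ solves the invariance problem, so communication is the only difficulty.

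**Example 1.** For a scalar cube system with $A=a\neq0$, Theorems 7 and 9 of [6] give $\log(2|a|)\le h_{\rm inv}(Q)\le\log\lceil2|a|\rceil$. The upper bound comes from a uniform quantizer. ∎

In the plane, the coder has a continuous choice.

**Example 2.** Let $w\in[-1,1]^2$ and $|\theta|\le\frac12$. Suppose that the coder reports whether $w_2\ge\theta\operatorname{sign}(w_1)$. If two points with $w_1=1$ and $w_1'=-1$ produce the same bit, then $w_2-w_2'\in[\theta-1,\theta+1]$. The coder is thus free to choose the position of this interval, but the choice does not affect its length. ∎

A single cut therefore stores a real number. We will design $A$ so that invariance imposes inequalities between the numbers stored at different times.

## 4. Data Rates and Their Approximation

### 4.1. Coder-controllers

A *coder-controller* $H=(S,\gamma,\delta)$ has a finite alphabet $S$. At time $t$ it transmits $s_t=\gamma(\xi(0),\dots,\xi(t))\in S$ and applies $\nu(t)=\delta(s_0,\dots,s_t)$. For $\tau\in\mathbb N\cup\{\infty\}$, we call $H$ *$(\tau,K)$-admissible* if every closed-loop trajectory with $\xi(0)\in K$ satisfies $\xi(t)\in Q$ for $1\le t\le\tau$.

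Let $Z(\zeta)$ be the set of *successors* of a word $\zeta$, that is, the symbols that can follow $\zeta$ on these trajectories. Put

$$N_\tau(H,K):=\max_\zeta\prod_{t=0}^{\tau-1}\#Z(\zeta|_{[0;t)}),$$

where $\zeta$ ranges over the words of length $\tau$ that occur. The data rate theorem [6, Thm. 6] states that

$$h_{\rm inv}(Q)=\inf_H\ \limsup_{\tau\to\infty}\frac1\tau\log N_\tau(H,Q),\tag{2}$$

with the infimum over all $(\infty,Q)$-admissible $H$. The reader may take (2) as the definition. In [6], trajectories starting outside $Q$ are counted too. This does not affect the infimum, since on those trajectories the coder may send a fixed sequence that occurs anyway.

We will use two observations.

- *Translation.* A $(\tau,K+c)$-admissible coder-controller becomes $(\tau,K)$-admissible, with the same successor sets, if the coder adds $c$ to $\xi(0)$ and the controller adds $Ac$ to its first input.
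- *Restart.* Fix a closed-loop trajectory up to time $t-1$. From time $t$ on, $H$ acts as a coder-controller for the initial set $A\xi(t-1)+\nu(t-1)+W$, a translate of $W$. Its successor sets are contained in those of $H$.

Let $N(\tau)$ and $q(\tau)$ be the least values of $N_\tau(H,W)$ and of $\#S$, respectively, among $(\tau,W)$-admissible coder-controllers. The *minimal fixed rate* is

$$R_{\rm fix}:=\log q(\infty).$$

The initial set $W$ corresponds to a plant at rest at time $-1$. By the two observations, it is equivalent to start anywhere in $Q$ and allow a longer message at time $0$. Without this allowance, the first coding rule could be repeated forever, and we would be back at the static problem of [6, Sec. 6.2].

### 4.2. What can be computed

Since $W$ has interior points, we can compute a cover of $Q$ by some number $\kappa\ge2$ of translates of $W$. Let $T:=\lceil\log\kappa\rceil$.

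**Theorem 1.** *For polytopic systems and finite $\tau$, the integers $N(\tau)$ and $q(\tau)$ are computable, and*

$$\frac1\tau\log N(\tau)\le h_{\rm inv}(Q)\le\frac1\tau\log\big(\kappa N(\tau)\big),\tag{3}$$

$$\log q(2T)\le R_{\rm fix}\le2\log q(2T)+1.\tag{4}$$

*Proof.* Fix a finite rooted tree with all leaves at depth $\tau$. It contains the symbol words of a $(\tau,W)$-admissible coder-controller if and only if there are inputs $u_v$, one for each non-root node, with the following property. Every $x_0\in W$ admits a child $v_0$ of the root such that every $x_1\in Ax_0+u_{v_0}+W$ lies in $Q$ and admits a child $v_1$ of $v_0$, and so on until $x_\tau\in Q$. This is a first-order sentence over the reals and hence decidable [20]. Some tree works, because $W\subseteq\operatorname{int}Q$. Only finitely many trees have out-degrees below a given bound, so a search yields $N(\tau)$ and $q(\tau)$.

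For the upper bound in (3), the coder names a translate of $W$ that contains the state once every $\tau$ steps. It then runs the translated optimal scheme. For the lower bound, let $H$ be $(\infty,Q)$-admissible. By restart and translation, every closed-loop trajectory has a continuation by $\tau$ steps along which the product of the numbers $\#Z$ is at least $N(\tau)$. Hence $N_{k\tau}(H,Q)\ge N(\tau)^k$ for all $k$.

The lower bound in (4) is clear. For the upper bound we run overlapping copies of a $(2T,W)$-admissible coder-controller with $q(2T)$ symbols. Note that the coder can recover the disturbances from the states and the past inputs.

At time $iT$, the coder picks a member $c_i+W$ of the cover that contains $\xi(iT)$. For $i=0$ it uses $c_0=0$. It then simulates for $2T$ steps a closed loop $(\xi_i,\nu_i)$ with $\xi_i(iT)=\xi(iT)-c_i$, driven by the actual disturbances. At every step it sends the symbols of the at most two active copies and one more bit. During $[iT;(i+1)T)$ these extra bits spell the index of $c_i$. This takes $2q(2T)^2$ symbols.

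The difference $d_i=\xi-\xi_i$ satisfies

$$d_i(iT)=c_i,\qquad d_i(t+1)=Ad_i(t)+\nu(t)-\nu_i(t).$$

The controller therefore knows $d_i(t)$ for $t\in[(i+1)T;(i+2)T)$, and it knows $d_0$ from the start. At these times it applies $\nu(t)=\nu_i(t)-Ad_i(t)$, which gives $\xi(t+1)=\xi_i(t+1)\in Q$. ∎

## 5. From Machines to Linear Systems

### 5.1. Codes and tests

A *code* assigns a symbol from a finite alphabet to each nonempty finite sequence in $[-1,1]^d$. A sequence thus generates a word, with one symbol for each prefix. Two sequences $w,w'$ on $[0;t]$ are *confusable* if they generate the same word. We write $\Delta:=w-w'$.

Let $g\in\{-1,0,1\}^d$. The ordered pair $(w,w')$ *matches* $g$ at time $s$ if

$$g_iw_i(s)=1\quad\text{and}\quad g_iw_i'(s)=-1\qquad\text{whenever }g_i\ne0.$$

It *nearly matches* $g$ if these products are $>\frac12$ and $<-\frac12$, respectively.

A *test* of lag $L\ge0$ consists of *guards* $g_0,\dots,g_L\in\{-1,0,1\}^d$ with $g_L\ne0$ and an inequality

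$$\sum_{l=0}^La_l\cdot\Delta(t-l)\le b$$

with rational coefficients. A code *passes* the test at time $t$ if the inequality holds for all confusable pairs on $[0;t]$ that match $g_l$ at time $t-l$ for every $l$. It *passes strongly* if the inequality also holds for pairs that only nearly match. Nothing is required for $t<L$. An *exclusion* is a test with the inequality $0\le-1$. Guards that we do not mention are zero.

**Lemma 1.** *From finitely many tests with lags $L_1,L_2,\dots$, one can compute a cube system of dimension $d+\sum_i(L_i+1)$, with strictly lower triangular $A$, such that the following holds.*

*(a) If a code with $q$ symbols passes all tests strongly at all times, then $q(\infty)\le q$.*

*(b) Every $(\tau,W)$-admissible $H$ induces a code that passes all tests at all times $t<\tau$. Every word of this code is a closed-loop word of $H$.*

*Proof.* We extend all sequences by zero to negative times. For a given test, put

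$$M:=4\|a\|_1+2|b|+1,\qquad\ell:=Mg+a,\qquad b':=2M\|g\|_1+b>0,$$

and abbreviate $\ell\cdot\Delta:=\sum_l\ell_l\cdot\Delta(t-l)$. We always have $\ell\cdot\Delta\le2M\|g\|_1+a\cdot\Delta$, with equality for a matching pair. If the pair does not nearly match, which includes the case $t<L$, then one nonzero entry of the guards contributes at most $\frac32M$ instead of $2M$. In that case

$$\ell\cdot\Delta\le2M\|g\|_1-\tfrac M2+2\|a\|_1\le b'.$$

So strong passing implies $\ell\cdot\Delta\le b'$ for all confusable pairs.

Choose a rational $\lambda\in(0,1)$ such that $\sigma:=\lambda+\dots+\lambda^L<1$, and put $\eta:=2(1-\sigma)/b'$. For $L\ge1$ we also require $\eta\|\ell\|_1\le\lambda^{2L}$. This holds when $\lambda$ is close enough to the positive root of $\sigma=1$.

The state consists of $x\in\mathbb R^d$ and, for each test, of scalars $z_0,\dots,z_L$. The rows of $A$ that belong to $x$ are zero, and

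$$(A\xi)_{z_j}:=\lambda z_{j-1}+\eta\lambda^{j-L}\,\ell_{L-j}\cdot x,\qquad z_{-1}:=0.\tag{5}$$

Let $\omega(0):=\xi(0)$ and $\omega(t+1):=\xi(t+1)-A\xi(t)-\nu(t)$, so that $\omega(t)\in W$. Put $w:=2\omega_x$ and $\varphi(t):=\sum_{s\le t}A^{t-s}\omega(s)$. Then $\xi(t)-\varphi(t)$ depends only on the inputs before time $t$. Induction on $j$ gives

$$(A\varphi(t))_{z_j}=\frac\eta2\lambda^{j-L}\sum_{l=0}^j\ell_{L-j+l}\cdot w(t-l)+\sum_{l=1}^j\lambda^l\,\omega_{z_{j-l}}(t+1-l).\tag{6}$$

(a) The coder applies the given code to $w$. Consider two trajectories with the same symbols up to time $t$, and compare their values of $A\xi(t)$. The $x$-coordinates are zero. For $j<L$, by (6), the $z_j$-coordinates differ by at most

$$\eta\lambda^{-L}\|\ell\|_1+\sigma-\lambda^L<1.$$

The $z_L$-coordinates differ by at most $\eta b'/2+\sigma=1$, as we see by using both orders of the pair. So the values of $A\xi(t)$ that are compatible with the symbols lie in a translate of $\frac12Q$. The controller applies the negative of its centre, and $\xi(t+1)\in Q$ follows.

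(b) For each test fix an index $i$ with $g_{L,i}\ne0$. Given $w$, drive the closed loop with

$$\omega_x(t):=\tfrac12w(t),\qquad\omega_{z_j}(t):=\tfrac12g_{L,i}\,w_i(t-1-j),$$

and let the code output the symbols of $H$. For $j=L$, the last sum in (6) equals $\frac\sigma2g_{L,i}w_i(t-L)$. Admissibility implies $A\xi(t)+\nu(t)\in\frac12Q$ for $t<\tau$. A confusable matching pair therefore satisfies $\frac\eta2\,\ell\cdot\Delta+\sigma\le1$. This means $\ell\cdot\Delta\le b'$, that is, $a\cdot\Delta\le b$. ∎

### 5.2. Machines

A *machine* with $r$ registers consists of a finite set $J$ of instructions, a relation $E\subseteq J\times J$, and nondecreasing rational affine maps $f_{j,i}:\mathbb R\to\mathbb R$ for $j\in J$ and $i\in[1;r]$. A *run* is a path $j(0),j(1),\dots$ in $E$ together with vectors $y(0),y(1),\dots\in[0,1]^r$ such that

$$y_i(t+1)\ge f_{j(t),i}(y_i(t)).$$

Its length is the number of instructions. A path is *feasible* if it belongs to a run. The machine is *immortal* if it has an infinite run, and *mortal* otherwise. By compactness, the runs of a mortal machine have bounded length.

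**Lemma 2.** *There is a graph $(J,E)$ with $\#J=24$ such that, for $r=10$:*

*(a) immortality, with the maps $f_{j,i}$ as input, is $\Pi_1$-hard;*

*(b) some immortal machine has no computable infinite feasible path.*

The proof is given in the appendix. From now on $J$, $E$ and $r$ are those of Lemma 2.

## 6. Undecidability of the Invariance Feedback Entropy

**Theorem 2.** *There is $n<2\cdot10^5$ such that the set of rational, strictly lower triangular $n\times n$ matrices whose cube system satisfies $h_{\rm inv}(Q)\le1$ is $\Pi_1$-complete. In particular, it is undecidable.*

We first write runs one register at a time. Identify $J\times[1;r]$ with $[1;d]$, where $d=240$. We say that $(j,i+1)$ *follows* $(j,i)$, and that $(j',1)$ follows $(j,r)$ if $(j,j')\in E$. A *serial run* is a sequence $(e(t),y(t))\in[1;d]\times[0,1]$ in which $e(t+1)$ follows $e(t)$ and

$$y(t)\ge f_{e(t)}(y(t-r))\qquad\text{for }t\ge r.$$

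An infinite run yields an infinite serial run. A serial run of length $(\tau+2)r$ contains a run of length $\tau$.

For $e\in[0;d]$, let $v^e$ be the vertex of $[-1,1]^d$ whose first $e$ entries are $1$ and whose other entries are $-1$. For $e\ge1$, let $g^e:=\frac12(v^{e-1}+v^e)$, and let $g^e[\theta]$ be this vector with its $e$-th entry replaced by $\theta$. We use the following tests.

- **(T1)** For each $e\in[0;d]$, the exclusion with guard $v^e$ at time $t$.
- **(T2)** With guard $g^e$ at time $t$, the inequalities $-1\le\Delta_e(t)\le\frac32$.
- **(T3)** If $e$ does not follow $e'$, the exclusion with guards $g^{e'}$ at time $t-1$ and $g^e$ at time $t$.
- **(T4)** If $e'$ and $e$ refer to the same register, then with guards $g^{e'}$ at time $t-r$ and $g^e$ at time $t$,
$$2(\Delta_e(t)+1)\ge f_e\big(2(\Delta_{e'}(t-r)-1)\big).$$

**Lemma 3.** *(a) If the machine is immortal, some code with two symbols passes (T1)–(T4) strongly at all times.*

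*(b) Suppose that a code passes (T1)–(T4) at all times $t<\tau$. Then each of its words of length less than $\tau$ has at least two successors. If each has exactly two, there is a serial run of length $\tau$.*

*Proof.* (a) Take an infinite serial run. At time $t$, put $e=e(t)$ and $\theta=y(t)/2$. The code reports whether

$$w_e(t)\ge\theta\operatorname{sign}(g^e\cdot w(t)).$$

The threshold lies in $[-\frac12,\frac12]$. So a confusable pair cannot nearly match, at time $t$, a guard whose entry number $e(t)$ is nonzero. This settles (T1) and (T3).

If the pair nearly matches $g^{e(t)}$, its two thresholds are $\theta$ and $-\theta$. For either value of the bit we obtain $\theta-1\le\Delta_e(t)\le\theta+1$. This gives (T2). It also gives (T4), because

$$2(\Delta_e(t)+1)\ge y(t)\ge f_e(y(t-r))\ge f_e\big(2(\Delta_{e'}(t-r)-1)\big).$$

(b) Since $v^0=-v^d$, (T1) shows that extending a sequence by $v^0$ and by $v^d$ produces different symbols. This proves the first claim.

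Suppose now that there are always exactly two successors, and fix $\varepsilon>0$. We build a confusable pair step by step. Given $w,w'$ on $[0;t)$, let $c(v)$ and $c'(v)$ be the symbols produced by extending them by $v$. Both lie in the same set of two symbols.

Let $e=e(t)$ be the least index with $c(v^e)\ne c(v^0)$. By (T1) we have $c'(-v^k)\ne c(v^k)$ for all $k$, and hence

$$c'(-v^e)=c(v^{e-1}),\qquad c'(-v^{e-1})=c(v^e).$$

Bisection of the edge from $v^{e-1}$ to $v^e$ yields numbers $\theta(t)<\tilde\theta(t)\le\theta(t)+\varepsilon$ with

$$c(g^e[\theta(t)])=c(v^{e-1}),\qquad c(g^e[\tilde\theta(t)])=c(v^e).$$

So the pair has two confusable extensions, and both match $g^e$:

$$\big(g^e[\theta(t)],\,-v^e\big)\ \text{ with }\Delta_e=\theta(t)+1,\qquad\big(g^e[\tilde\theta(t)],\,-v^{e-1}\big)\ \text{ with }\Delta_e=\tilde\theta(t)-1.$$

We continue with the first extension. Test (T2) gives $\theta(t)\le\frac12$ and $\tilde\theta(t)\ge0$. Test (T3) shows that $e(t)$ follows $e(t-1)$. For $t\ge r$, test (T4) applied to the second extension gives

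$$2\tilde\theta(t)\ge f_{e(t)}(2\theta(t-r)).$$

Let $\varepsilon\to0$ along a sequence for which the indices $e(t)$ are fixed and the numbers $\theta(t)$ converge. The limits of $2\theta(t)$ form a serial run. ∎

*Proof of Theorem 2.* By (3), $h_{\rm inv}(Q)>1$ holds if and only if $N(\tau)>2^\tau$ for some $\tau$. So the set is in $\Pi_1$.

Given a machine, apply Lemma 1 to (T1)–(T4). The dimension does not depend on the maps $f_{j,i}$ and is at most

$$d+(d+1)+2d+2d^2+11\cdot24d<2\cdot10^5.$$

Lemmas 1(b) and 3(b) give $N(\tau)\ge2^\tau$ for all $\tau$. If the machine is immortal, Lemmas 3(a) and 1(a) give $q(\infty)\le2$. Hence $h_{\rm inv}(Q)=R_{\rm fix}=1$.

If it is mortal, there is no serial run of some length $\tau$. In the code induced by any $(\tau,W)$-admissible $H$, every word of length less than $\tau$ has at least two successors, and one of them has at least three. Hence $N(\tau)\ge3\cdot2^{\tau-1}$, and $h_{\rm inv}(Q)>1$ by (3). Lemma 2(a) completes the proof. ∎

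**Remark 1.** The result does not depend on the choice among the three notions of data rate in [6, Sec. 5.1]. By restart, the last paragraph of the proof applies to every window of $\tau$ steps. So in the mortal case the minimal time-varying rate is at least $\frac1\tau\log(3\cdot2^{\tau-1})$. The growth rate of the number of symbol words is at least $\frac1\tau\log(2^\tau+1)$. In the immortal case, both minima equal one.

**Corollary 1.** *There is a cube system with $h_{\rm inv}(Q)=R_{\rm fix}=1$ for which no $(\infty,W)$-admissible coder-controller with two symbols has a computable controller function $\delta$. Nor can $\delta$ be realized by a finite automaton with real outputs.*

*Proof.* Take the system that belongs to the machine of Lemma 2(b), and let $H$ be such a coder-controller. We show that $\delta$ reveals the symbols $c(v^e)$ in the proof of Lemma 3(b).

Let $z$ be the coordinate of the test (T1) with guard $v^e$. By (5), the choice $w(t)=\pm v^e$ gives

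$$(A\xi(t))_z=m\pm\frac{Md}{2Md-1},$$

where $m$ depends only on the previous word $\zeta$. The fraction exceeds $\frac12$, while $|(A\xi(t))_z+\nu_z(t)|\le\frac12$. So $v^e$ leads to $\nu_z(t)<-m$, and $-v^e$ leads to $\nu_z(t)>-m$. Consequently $c(v^e)$ is the symbol $s$ for which $\delta(\zeta s)_z$ is the smaller of two distinct numbers.

This comparison is effective if $\delta$ is computable or is realized by a finite automaton. Then $e(t)$ and the next symbol $c(v^0)$ can be computed from $\zeta$, independently of $\varepsilon$. We obtain a computable infinite sequence $e(t)$, each prefix of which belongs to a serial run. This yields a computable infinite feasible path, contrary to Lemma 2(b). ∎

## 7. Fixed-Rate Feedback

The proof of Theorem 2 only separates two symbols from three. We now make the gap as large as (4) permits.

**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $C\ge0$. There are integers $n$ and $q_0$ and an algorithm that maps each machine to a cube system of dimension $n$, with strictly lower triangular $A$, such that*

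$$R_{\rm fix}\le\log q_0\ \text{ if the machine is immortal,}\qquad R_{\rm fix}>(2-\varepsilon)\log q_0+C\ \text{ if it is mortal.}$$

*Consequently, no algorithm computes for every such system an integer $q$ with $\log q\le R_{\rm fix}\le(2-\varepsilon)\log q+C$.*

The idea is as follows. Each disturbance contains a point of a plane with $k^2$ points and a question about the registers. The coder either names a line through the point, which takes about $\log k$ bits, or narrows the point down further. The direction of the line is its answer to the question. To avoid answering, it must almost identify the point, which takes about $2\log k$ bits. We make the answers overlap in time, so that occasional silence does not help.

### 7.1. The tests

Fix $L\ge1$. An *answer* is a pair $(j,\beta)$, where $j=(j_0,\dots,j_L)$ is a path in $E$ and $\beta\in\{-1,1\}^r$. Let $m$ be the number of answers, let $k\ge m$ be a prime, and let $P:=\mathbb F_k^2$. This plane has $k+1$ directions. We assign distinct directions to the answers, so at least one direction remains unassigned.

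The vectors $w$ now have a coordinate $w_X$ for each subset $X\subseteq P$ and a coordinate $w_{p,i}$ for each $p\in P$ and $i\in[1;r]$. For $p\ne p'$ we define a guard by

$$g^{pp'}_X:=\mathbf 1_X(p)-\mathbf 1_X(p'),$$

with all other entries zero. If the direction of $p-p'$ is assigned to $(j,\beta)$, we call $(j,\beta)$ the answer of this guard. Its *readings* at time $t$ are

$$Y_i(t):=\Delta_{p,i}(t)-\beta_i.$$

With $F_{j,i}:=\max(0,f_{j,i})$, we also associate with the answer the maps

$$G_{l,i}:=F_{j_{l-1},i}\circ\dots\circ F_{j_0,i},\qquad l\in[1;L+1].$$

Each $G_{l,i}$ is nondecreasing and is a maximum of $l+1$ affine functions. So the following conditions amount to finitely many tests, whose number does not depend on the maps $f_{j,i}$.

- **(V1)** The exclusion with guard $g^{pp'}$, whenever the direction of $p-p'$ is unassigned.
- **(V2)** With a guard of answer $(j,\beta)$ at time $t$: if $\beta_i=-1$, then $Y_i(t)\ge0$. If $\beta_i=1$, then $G_{l,i}(Y_i(t))\le1$ for all $l\in[1;L+1]$.
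- **(V3)** For $l\in[1;L]$, the exclusion with guards of answers $(j,\beta)$ at time $t-l$ and $(\tilde\jmath,\tilde\beta)$ at time $t$, unless $j_{l+s}=\tilde\jmath_s$ for all $s\in[0;L-l]$.
- **(V4)** With any two such guards: if $\beta_i=1$ and $\tilde\beta_i=-1$, then $G_{l,i}(Y_i(t-l))\le\tilde Y_i(t)$. Here $G$ and $Y$ belong to the earlier guard and $\tilde Y$ to the later one.

The next fact is used in both directions of the proof.

**Lemma 4.** *If two functions on a set are both nonconstant, there are two points at which both take different values.*

*Proof.* Call the functions $f$ and $g$, and pick $x,x'$ with $f(x)\ne f(x')$. If $g(x)\neq g(x')$, we are done. Otherwise pick $x''$ with $g(x'')\ne g(x)$. Then $f(x'')$ differs from $f(x)$ or from $f(x')$. ∎

### 7.2. Immortal machines

**Lemma 5.** *If the machine is immortal, some code with $2^{r+1}k$ symbols passes (V1)–(V4) strongly at all times.*

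*Proof.* For a vector $w$, let $D(w)$ be the set of pairs $(p,p')$, $p\neq p'$, such that $g_X^{pp'}w_X>0$ whenever $g_X^{pp'}\ne0$. Suppose that $(p,p')$ and $(o,o')$ lie in $D(w)$, with $p\ne o$ and $p'\ne o'$. For $X=\{p,o'\}$, the first pair gives $w_X>0$ and the second gives $w_X<0$, which is impossible.

By Lemma 4, all pairs in $D(w)$ share their first entry, or all share their second entry. The set $D(-w)$ consists of the reversed pairs. We can therefore choose a sign $\sigma(w)$ and a point $p(w)$ such that every pair in $D(\sigma(w)w)$ begins with $p(w)$.

Fix an infinite run $(j(t),y(t))$. At time $t$, with current vector $w$, put $\beta_i:=1$ if $\sigma(w)w_{p(w),i}\le y_i(t)$, and $\beta_i:=-1$ otherwise. The code sends $\sigma(w)$, the vector $\beta$, and the line through $p(w)$ in the direction assigned to

$$\big((j(t),\dots,j(t+L)),\beta\big).\tag{7}$$

There are $k$ lines in each direction, so $2^{r+1}k$ symbols suffice.

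Let a confusable pair nearly match $g^{pp'}$ at time $t$, with current vectors $w,w'$. If the common sign is $1$, then $p(w)=p$ and $p(w')=p'$. If it is $-1$, then $p(w')=p$ and $p(w)=p'$. In both cases $p$ and $p'$ lie on the transmitted line, so the guard has the answer (7). This settles (V1) and (V3).

The difference $\Delta_{p,i}$ is the sum of $w_{p,i}$ and $-w'_{p,i}$. One of these two numbers was compared with $y_i(t)$, and the other lies in $[-1,1]$. Hence

$$Y_i(t)\le y_i(t)\ \text{ if }\beta_i=1,\qquad Y_i(t)\ge y_i(t)\ \text{ if }\beta_i=-1.$$

Along the run we have $y_i(t)\geq0$ and $G_{l,i}(y_i(t))\le y_i(t+l)\le1$. Now (V2) and (V4) follow by monotonicity. ∎

### 7.3. Mortal machines

**Lemma 6.** *Suppose that a code with $q$ symbols passes (V1)–(V4) at all times and that*

$$(k^2/q)^{L+1}>k\,m^{2L}.\tag{8}$$

*Then the machine is immortal.*

*Proof.* For $p\in P$ and $u\in[-1,1]^r$ we define a vector $w(p,u)$ as follows.

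- Its $X$-entry is $1$ if $p\in X$, and $-1$ otherwise.
- Its $(p,i)$-entry is $u_i$.
- For $o\ne p$, its $(o,i)$-entry is $-\beta_i$ if the direction of $o-p$ is assigned to $(j,\beta)$, and $0$ if that direction is unassigned.

For $p\ne p'$, the vectors $w(p,u)$ and $w(p',u)$ match $g^{pp'}$. If this guard has an answer, its readings are $u_1,\dots,u_r$.

Fix a horizon $\tau>L$ and a number $\Lambda>1$ larger than the slopes of all $f_{j,i}$. Let $0<\mu\le\Lambda^{-\tau}$. We construct instructions $j(t)$ for $t\ge L$, and set

$$y(t):=0\ \ (t\le L),\qquad y_i(t+1):=F_{j(t),i}(y_i(t))\ \ (t\ge L),\qquad u_i(t):=y_i(t)-\mu\Lambda^t.$$

With a sequence $\pi$ of points of $P$ we associate the sequence of vectors $w(\pi(s),u(s))$. Let $\mathcal P_{-1}$ consist of the empty sequence. Given $\mathcal P_{t-1}$ and $u(t)\in[-1,1]^r$, split $\mathcal P_{t-1}\times P$ according to the symbol at time $t$, and let $\mathcal P_t$ be a largest class. All members of $\mathcal P_t$ are confusable, and

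$$\#\mathcal P_t\ge(k^2/q)\,\#\mathcal P_{t-1}.\tag{9}$$

We now show that $\mathcal P_t$ determines $j(t)$, and that $u(t+1)\in[-1,1]^r$, so that the construction can be continued.

*Step 1: rich times.* For $s\le t$, consider the set $V=\{\pi(s):\pi\in\mathcal P_t\}$. By (V1), any two of its points span an assigned direction. Thus $V$ meets each line of an unassigned direction at most once, and $\#V\le k$.

Suppose that $V$ is not collinear. Then every line contains at most $m$ points of $V$, because a point of $V$ off that line sees them in distinct directions. Moreover, $m$ lines through one point of $V$ cover $V$. So $\#V\le m^2$.

We call $s$ *rich at $t$* if $\#V>m^2$. In this case $V$ lies on a line and determines an answer $(j^s,\beta^s)$, with maps $G^s_{l,i}$. A time $s$ that is rich at $t$ is rich at every $t'\in[s;t]$, with the same answer.

For $t\ge L$, some $s\in[t-L;t)$ is rich at $t$. Otherwise we would have $\#\mathcal P_t\le k\,m^{2L}\,\#\mathcal P_{t-L-1}$, which contradicts (8) and (9).

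*Step 2: the instructions.* Let $t\ge L$, and let $s<s'$ in $[t-L;t]$ both be rich at $t$. By Lemma 4, two members of $\mathcal P_t$ differ at both times. They form a confusable pair that matches guards with the answers $(j^s,\beta^s)$ and $(j^{s'},\beta^{s'})$. The readings are $u(s)$ and $u(s')$. Hence (V3) and (V4) apply to these data.

By (V3), the instruction $j^s_{t-s}$ is the same for all $s\in[t-L;t]$ that are rich at $t$. We define $j(t)$ to be this instruction. Since richness passes to earlier times, each such $s$ satisfies

$$j^s_{t'-s}=j(t')\qquad\text{for }\max(s,L)\le t'\le t.\tag{10}$$

Taking $s<t$, we see that $(j(t-1),j(t))\in E$ for $t>L$.

*Step 3: the registers.* Let $t\ge L$, and let $s\in[t-L;t)$ be rich at $t$. We claim that

$$G^s_{t'-s,i}(u_i(s))>u_i(t')\qquad\text{for }t'\in\{t,t+1\}.\tag{11}$$

If $s\ge L$, then by (10) the map on the left sends $y_i(s)$ to $y_i(t')$. Its Lipschitz constant is less than $\Lambda^{t'-s}$, which gives (11). If $s<L$, the first $L-s$ maps of the composition produce a value that is at least $0=y_i(L)$. By (10) and monotonicity, the left side of (11) is then at least $y_i(t')>u_i(t')$.

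Next we show by induction that $\beta^t=(1,\dots,1)$ whenever $t$ is rich at $t$. For $t<L$ this follows from (V2), because $u_i(t)<0$. For $t\ge L$, choose $s\in[t-L;t)$ that is rich at $t$. Then $\beta^s=(1,\dots,1)$ by induction. If $\beta_i^t=-1$, test (V4) would contradict (11) with $t'=t$.

Finally, let $t\geq L$ be arbitrary and choose $s$ in the same way. Test (V2) at time $s$, together with (11) for $t'=t+1$, gives $u_i(t+1)<1$. We also have $u_i(t+1)\ge-\mu\Lambda^{t+1}\ge-1$ for $t<\tau$. The construction therefore continues up to time $\tau$.

We have obtained a path $j(L),\dots,j(\tau-1)$ with $0\le y_i(t)\le1+\mu\Lambda^t$ for $t\in[L;\tau]$. The vectors $y(t)$ depend only on the path, and one of the finitely many paths occurs for arbitrarily small $\mu$. That path gives a run of length $\tau-L$. Since $\tau$ was arbitrary, the machine is immortal. ∎

*Proof of Theorem 3.* Choose $L$ with $1/(L+1)<\varepsilon$. This fixes $m$. Put $q_0:=2^{r+1}k$, and choose the prime $k\ge m$ so large that

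$$\Big(2-\frac1{L+1}\Big)\log k-2\log m>(2-\varepsilon)\log q_0+C.\tag{12}$$

Apply Lemma 1 to (V1)–(V4). The dimension depends only on $L$ and $k$.

If the machine is immortal, Lemmas 5 and 1(a) give $q(\infty)\le q_0$. If it is mortal, Lemmas 1(b) and 6 show that (8) fails for $q=q(\infty)$. So $R_{\rm fix}$ is at least the left side of (12).

An integer $q$ as in the last assertion would satisfy $q\le q_0$ exactly for immortal machines. By Lemma 2(a), it cannot be computed. ∎

Together with (4), Theorem 3 shows that two is the smallest factor within which $R_{\rm fix}$ can be computed for polytopic systems, up to an additive constant.

## References

1. W. S. Wong and R. W. Brockett. Systems with finite communication bandwidth constraints II: Stabilization with limited information feedback. *IEEE Trans. Automat. Control* 44 (1999).
2. S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Trans. Automat. Control* 49 (2004).
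3. G. N. Nair, F. Fagnani, S. Zampieri and R. J. Evans. Feedback control under data rate constraints: An overview. *Proc. IEEE* 95 (2007).
4. G. N. Nair, R. J. Evans, I. M. Y. Mareels and W. Moran. Topological feedback entropy and nonlinear stabilization. *IEEE Trans. Automat. Control* 49 (2004).
5. F. Colonius and C. Kawan. Invariance entropy for control systems. *SIAM J. Control Optim.* 48 (2009).
6. M. S. Tomar, M. Rungger and M. Zamani. Invariance feedback entropy of uncertain control systems. arXiv:1706.05242.
7. M. S. Tomar, C. Kawan and M. Zamani. Numerical over-approximation of invariance entropy via finite abstractions. arXiv:2011.02916.
8. X. Zhong, Y. Huang and X. Zou. Invariance entropy for uncertain control systems. arXiv:2205.05510.
9. V. Kostina and B. Hassibi. Rate-cost tradeoffs in control. arXiv:1612.02126.
10. V. Malik, V. Kostina and B. Hassibi. Rate-cost trade-offs in H-infinity control with initial state uncertainty. arXiv:2609.21270.
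11. H. Boche, Y. Böck and C. Deppe. On the semi-decidability of remote state estimation and stabilization via noisy communication channels. arXiv:2103.14477.
12. G. O. Berger and R. M. Jungers. Worst-case topological entropy and minimal data rate for state observation of switched linear systems. *Proc. HSCC* (2020).
13. V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41 (2000).
14. P. K. Hooper. The undecidability of the Turing machine immortality problem. *J. Symbolic Logic* 31 (1966).
15. E. Jeandel. On immortal configurations in Turing machines. *Proc. Computability in Europe* (2012), 334–343.
16. C. Moore. Generalized shifts: Unpredictability and undecidability in dynamical systems. *Nonlinearity* 4 (1991).
17. V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *J. Comput. System Sci.* 62 (2001).
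18. H. S. Witsenhausen. The zero-error side information problem and chromatic numbers. *IEEE Trans. Inform. Theory* 22 (1976).
19. M. Bellare, O. Goldreich and M. Sudan. Free bits, PCPs, and nonapproximability: Towards tight results. *SIAM J. Comput.* 27 (1998).
20. A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.

## Appendix A. Proof of Lemma 2

A one-tape Turing machine is *immortal* if it runs forever from some configuration, where both the state and the infinite tape are arbitrary. We use two published results. Hooper [14] reduces the non-halting problem to immortality. Jeandel [15] constructs an immortal Turing machine that halts from every computable configuration.

### A.1. Stacks

We store the two halves of the tape on two binary stacks, with tape letters pushed and popped as blocks of a fixed length. The Turing machine then becomes a finite list of *rules* $(p,o,p')$. Here $p,p'\in[0;D)$ are states, and $o$ is a word in eight operations: push or pop, the bit $0$ or $1$, on the left or right stack. Popping a bit is possible only if that bit is on top. Computations correspond to chains of rules with matching states whose operations can be executed on some pair of stacks.

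A stack with letters $a\in[0;K)$ is represented by a register $x\in[0,1]$. Pushing $a$ is the map $x\mapsto(x+2a)/(2K-1)$, and popping $a$ is its inverse. Every executable word of operations keeps the encoding of the initial stack in $[0,1]$.

Conversely, suppose that a word keeps some $x$ in $[0,1]$. The images of $[0,1]$ under different pushes are disjoint, so each pop that matches an earlier push removes the letter that was pushed. The unmatched pops define an initial stack on which the word is executable.

### A.2. A fixed interpreter

We first construct a machine with five registers and consider its *exact* runs, in which all register inequalities are equalities. The registers are the two tape stacks, a counter, a program stack and a timer.

The operations $\mathrm{inc}$ and $\mathrm{dec}$ change the counter by $\pm1/D$. We encode the rule $(p,o,p')$ by the block

$$\mathrm{dec}^{\,p}\ \mathrm{inc}^{\,D}\ \mathrm{dec}^{\,D-p'}\ o.$$

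The counter stays in $[0,1]$ during this block exactly if it starts at $p/D$, and it then ends at $p'/D$. The *program* is the list of all blocks, with a separator $\star$ before each block and after the last one. It is a word over eleven letters. Let $\Theta$ be its length.

There are 24 instructions: $(a,\mathrm{skip})$ and $(a,\mathrm{do})$ for each letter $a$, together with $(\star,\mathrm{end})$ and $\mathrm{load}$. The instruction $\mathrm{load}$ sets the program stack to the program and the timer to $0$. Every other instruction pops its letter from the program stack and adds $1/\Theta$ to the timer. The instruction $(a,\mathrm{do})$ also performs the operation $a$, where $\star$ does nothing. All these maps are nondecreasing, rational and affine. The relation $E$ is as follows.

| Instruction | May be followed by |
|---|---|
| $\mathrm{load}$ | $(\star,\mathrm{skip})$ or $(\star,\mathrm{do})$ |
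| $(a,\mathrm{skip})$ | any $(a',\mathrm{skip})$, or $(\star,\mathrm{do})$ |
| $(a,\mathrm{do})$ | any $(a',\mathrm{do})$ with $a'\ne\star$, or $(\star,\mathrm{end})$ |
| $(\star,\mathrm{end})$ | $\mathrm{load}$ |

The timer allows at most $\Theta$ consecutive instructions other than $\mathrm{load}$. Between two loads, the popped letters form a prefix of the program, and exactly one block is executed. The counter forces the states of consecutive blocks to match. So an infinite exact run yields an infinite chain of executable rules. Conversely, every infinite computation yields an infinite exact run. Thus an infinite exact run exists if and only if the Turing machine is immortal.

If the path of such a run is computable, so is its chain of rules. The unmatched pops then list the initial contents of the two stacks. If one of these lists is finite, we complete it with a fixed tape letter. This gives a computable configuration from which the Turing machine runs forever.

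### A.3. From equalities to inequalities

For each register with maps $f_j$, add a second register with maps $\bar f_j(y):=1-f_j(1-y)$. This gives ten registers. An exact run $x$ yields the run $(x,1-x)$ of the enlarged machine.

Conversely, let $(y,\bar y)$ be a run of the enlarged machine, and consider one pair of registers. The values that exact runs along the same path can take at time $t$ form the set $I_t$ given by

$$I_0=[0,1],\qquad I_{t+1}=f_{j(t)}(I_t)\cap[0,1].$$

We claim that $I_t=[a_t,b_t]$ is nonempty, with $a_t\le y(t)$ and $b_t\ge1-\bar y(t)$. This holds for $t=0$. If it holds for $t$, then

$$f_{j(t)}(a_t)\le y(t+1)\le1,\qquad f_{j(t)}(b_t)\ge1-\bar y(t+1)\ge0.$$

So $f_{j(t)}(I_t)$ meets $[0,1]$, and the claim holds for $t+1$.

The registers evolve independently along a given path. Hence a finite path is feasible for the enlarged machine exactly if it belongs to an exact run of the original one. By compactness, the same is true for infinite paths. Parts (a) and (b) of Lemma 2 now follow from the theorems of Hooper and Jeandel, respectively. ∎
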